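# Optimal detection of sparse heterogeneity under unknown heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Summary.** We test whether $n$ independent normal observations all have mean 0 when each has its own unknown variance and there are no replicates. Against sparse signals of arbitrary sign we find the exact detection boundary, for every sparsity level, every signal variance and every bounded range of null variances. The boundary is expressed through a Jacobi elliptic function and has a new phase transition. With unit signal variance and null variances in $(0,1]$, the nuisance parameters leave the classical boundary unchanged if the sparsity exponent is at least $1/2+1/(2\pi)$, and raise it otherwise. One test, a higher criticism statistic minimized over all normal scale mixtures, attains all these boundaries. It is valid with no assumption on the variances, and knowing their range does not give a better boundary.

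*Keywords*: Analytic continuation; Detection boundary; Higher criticism; Normal scale mixture; Nuisance parameters; Optimal adaptivity

## 1. Introduction

A large test statistic can come from a non-zero mean or from a large variance. In large-scale studies the null statistics seldom share one known variance, because standard errors may be approximate or conservative by amounts that differ between units. It is then natural to ask when a few non-zero means can be told apart from unequal variances.

When the null distribution is $N(0,1)$, sparse detection is well understood. Let the proportion and the size of the signals be

$$\varepsilon_n=n^{-\beta},\qquad A_n=\sqrt{2r\log n},\qquad 0<\beta<1,\quad 0<r<1. \tag{1}$$

Cai, Jeng and Jin (2011) studied signals distributed as $N(A_n,\sigma^2)$. For $\beta>1/2$ they showed that detection is possible above, and impossible below, the curve

$$r=\rho^*(\beta;\sigma)=\begin{cases}(2-\sigma^2)(\beta-\tfrac12), & \beta\le 1-\sigma^2/4,\\ \{1-\sigma\sqrt{1-\beta}\}_+^2, & \text{otherwise,}\end{cases} \tag{2}$$

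and that higher criticism attains this curve. For $\beta<1/2$, algebraically small signals can be detected. The case $\sigma=1$ is due to Ingster (1997) and Donoho and Jin (2004). Cai, Jeng and Jin remarked that homoscedasticity is hard to verify in applications. In their model, however, only the signals may depart from it.

Here every observation has its own unknown variance. We observe independent variables

$$X_i\sim N(\mu_i,s_i^2),\qquad 1\le i\le n,$$

and test

$$H_0:\ \mu_1=\dots=\mu_n=0,\quad s_1,\dots,s_n>0\text{ arbitrary}.$$

To measure the degree of heteroscedasticity, fix $0\le\kappa<1$ and put $I_\kappa=[\kappa,1]\cap(0,1]$. The upper end point 1 only fixes the unit. Let $H_0(\kappa)$ be the part of $H_0$ in which all $s_i\in I_\kappa$. For a set $\Theta_n$ of signal parameters, the alternative is

$$H_1(\beta,\Theta_n,\kappa):\ (|\mu_i|,s_i)\in\Theta_n\text{ for at least }n^{1-\beta}\text{ indices, and }\mu_i=0,\ s_i\in I_\kappa\text{ for the rest.}$$

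We write $H_1$ for the main case $\Theta_n=\{(A_n,\sigma)\}$. The signs of the signals are arbitrary, as they are when they depend on a coding convention. The *total error* of a test is its largest type I error probability plus its largest type II error probability.

We obtain three main results.

(a) We find the exact detection boundary $\rho(\beta;\sigma,\kappa)$ for all $\beta$, $\sigma$ and $\kappa$.

(b) We find the critical sparsity beyond which it coincides with $\rho^*$. In the dense case the problem changes completely: if $\kappa\le\sigma\le1$, signals of order $\sqrt{\log n}$ are needed for every $\beta>0$.

(c) We give one scale invariant test that is valid under all of $H_0$ and attains the boundary without knowing $\beta$, $r$, $\sigma$, $\kappa$ or the unit.

To our knowledge no sharp boundary was previously available for this null hypothesis. The general theories of Cai and Wu (2014) and Kotekal (2022) assume a known null distribution. Chhor *et al.* (2024) treated unequal but known variances. Jin and Cai (2007) and Cai and Jin (2010) estimated a single unknown null variance, and Delaigle *et al.* (2011) removed unknown variances by Studentizing replicates. Arias-Castro and Wang (2017) allowed an unknown symmetric null, but their tests look for asymmetry and so need signals that favour one sign. Han *et al.* (2026) profiled over normal scale mixtures, as we do, in order to estimate a common mean.

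Our lower bound follows the tradition of building least favourable priors by approximation theory (Lepski *et al.*, 1999; Cai and Low, 2011). Complex analysis was used for such purposes by Polyanskiy and Wu (2019). Trefethen (2020) describes the exponents that govern analytic continuation from noisy data.

Section 2 gives the boundary and Section 3 the test. Section 4 treats signals of unequal strength, and Section 5 states what remains open. The theorems are proved in Appendix A and the lemmas in Appendix B.

## 2. Detection boundary

### 2.1. Detection boundary for a given range of variances

Put

$$m=\frac{\kappa^2}{2-\kappa^2},\qquad K=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-m^2t^2)}},\qquad \lambda_s=\frac{2}{s^2}-1,$$

and let $\operatorname{sn}$ be the Jacobi elliptic sine with modulus $m$. If $\kappa=0$, then $\operatorname{sn}=\sin$, $K=\pi/2$ and $1/m=\infty$.

For $\sigma<\sqrt2$, define $a_0\in(0,K]$ by $\operatorname{sn}a_0=\min\{1,\lambda_\sigma,1/(m\lambda_\sigma)\}$, and let

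$$\xi(u)=\frac{1+\operatorname{sn}u}{2-\sigma^2(1+\operatorname{sn}u)},\qquad k(a)=\max_{v\in\mathbb R}\operatorname{Re}\xi(a+iv),\quad -K<a<a_0. \tag{3}$$

When $\sigma\ge1$ the maximum is at $v=0$, so $k(a)=\xi(a)$. The detection boundary is

$$\rho(\beta;\sigma,\kappa)=\begin{cases}\displaystyle\sup_{0\le a<a_0}\frac{\{\beta-\frac12+a/(2K)\}_+}{k(a)}, & \sigma<\sqrt2\text{ and }\beta\le1-\sigma^2/4,\\[2mm] \{1-\sigma\sqrt{1-\beta}\}_+^2, & \text{otherwise.}\end{cases} \tag{4}$$

Throughout, $\beta,r\in(0,1)$, $\sigma>0$ and $\kappa\in[0,1)$ are fixed as $n\to\infty$.

**Theorem 1.** If $r<\rho(\beta;\sigma,\kappa)$, the total error of any sequence of tests of $H_0(\kappa)$ against $H_1$ has lower limit at least 1.

The tests in theorem 1 may depend on all four parameters. Theorem 2 below is the converse, and it holds for the larger null hypothesis $H_0$.

### 2.2. The cost of unknown variances

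**Corollary 1.** Let $\sigma<\sqrt2$ and

$$\beta_c=\frac12+\frac{2-\sigma^2}{4K}.$$

(a) If $\beta\ge\beta_c$, then $\rho(\beta;\sigma,\kappa)=\rho^*(\beta;\sigma)$.

(b) If $1/2<\beta<\beta_c$, then $\rho(\beta;\sigma,\kappa)>\rho^*(\beta;\sigma)$.

(c) If $\beta\le1/2$, then $\rho(\beta;\sigma,\kappa)>0$ exactly when $\beta>1/2-a_0/(2K)$. This holds for all $\beta>0$ if $\kappa\le\sigma\le1$.

For $\sigma=1$ and $\kappa=0$ the boundary is elementary. Putting $a=\pi/2-2\alpha$ gives

$$\rho(\beta;1,0)=\max_{0\le\alpha\le\pi/4}\Big(\beta-\frac{2\alpha}{\pi}\Big)\tan^2\alpha,\qquad 0<\beta\le\tfrac34 .$$

This curve leaves the origin like $\pi^2\beta^3/27$. It joins the classical line $r=\beta-1/2$ tangentially at $\beta=1/2+1/(2\pi)$.

Since $K$ grows only logarithmically as $\kappa\to1$, even a 1% uncertainty in the standard deviations changes the boundary on a substantial interval (Table 1).

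**Table 1.** Critical sparsity for $\sigma=1$

| $\kappa$ | 0 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $K$ | 1.571 | 1.579 | 1.824 | 2.705 |
| $\beta_c$ | 0.659 | 0.658 | 0.637 | 0.592 |

## 3. Profile higher criticism and its optimal adaptivity

For a measure $P$ on $[0,\infty)$ write $\bar P(t)=P\{(t,\infty)\}$, and put

$$d(P,P')=\sup_{t\ge0}\Big|\sqrt{\bar P(t)}-\sqrt{\bar P'(t)}\Big|.$$

Let $\hat F_n$ be the empirical distribution of the $|X_i|$, and let $F_{\mu,s}$ be the law of $|N(\mu,s^2)|$. For a measure $G$ on $(0,\infty)$ put $F_G=\int F_{0,s}\,G(ds)$. The *profile higher criticism* statistic is

$$\mathrm{PHC}_n=\sqrt n\,\inf_G d(\hat F_n,F_G), \tag{5}$$

where the infimum is over all probability measures on $(0,\infty)$.

For fixed $G$ this is a variance-stabilized form of two-sided higher criticism, close to a member of the family of Jager and Wellner (2007). The test asks whether some scale mixture fits inside a confidence band, which is a linear feasibility problem in $G$. Bands were inverted in a similar way by Cai, Jin and Low (2007) and Brennan *et al.* (2020) to bound the proportion of signals.

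**Theorem 2.** Consider the test that rejects when $\mathrm{PHC}_n>\log n$. Its type I error probability is $O(1/\log n)$, uniformly over $H_0$. If $r>\rho(\beta;\sigma,\kappa)$, its type II error probability tends to 0 uniformly over $H_1$.

If the null variances happen to be equal, theorem 2 applies with every $\kappa<1$. By corollary 1 the test then attains $\rho^*(\beta;\sigma)$ for all $\beta>1/2$. Thus protection against heteroscedasticity does not move the sparse boundary when it turns out to be unnecessary.

### 3.1. How profile higher criticism works

The following outline explains formula (4). Consider the transform

$$V(\lambda)=E\big[|X|\exp\{(1+\lambda)X^2/4\}\big].$$

Under $H_0(\kappa)$ it can be estimated with error $n^{-1/2}$ when $\operatorname{Re}\lambda<0$. A null component with standard deviation $s$ contributes a simple pole at $\lambda_s$, and these poles fill the segment $[1,1/m]$. A signal contributes an essential singularity at $\lambda_\sigma$. Detection is therefore a problem of analytic continuation from the left half-plane.

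The substitution $\lambda=\operatorname{sn}u$ turns the region between the imaginary axis and the segment into the strip $0<\operatorname{Re}u<K$. On the line $\operatorname{Re}u=a$, the error of continuation is about $n^{-1/2+a/(2K)}$, and the largest value of the signal term is about $n^{-\beta+rk(a)}$. The signals can be hidden when the second quantity is the smaller on some such line. The line $a=0$ alone gives the linear part of curve (2).

### 3.2. Comparison with other testing methods

Two-sided higher criticism with the $N(0,1)$ null is not valid under $H_0(\kappa)$. The usual remedy is to treat $2\bar\Phi(|X_i|)$ as conservative $p$-values and to use a *monotone* test, meaning a non-decreasing function of $(|X_1|,\dots,|X_n|)$. Examples are the tests of Bonferroni, Simes and Fisher, and one-sided higher criticism.

**Theorem 3.** Let $\sigma=1$. If $r<(1-\sqrt{1-\beta})^2$, the total error of any sequence of monotone tests of $H_0(\kappa)$ against $H_1$ has lower limit at least 1. Moreover $\rho(\beta;1,\kappa)<(1-\sqrt{1-\beta})^2$ for all $\beta<3/4$.

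So no monotone test improves on the Bonferroni boundary, and profile higher criticism improves on all of them whenever $\beta<3/4$.

## 4. Signals of unequal strength

If signal strengths may vary freely, some information on the null variances is needed, since normally distributed means imitate a larger variance exactly. In this section the infimum in (5) is therefore taken over probability measures on $I_\kappa$. We call the result, with the same critical value, the *restricted test*.

**Theorem 4.** Let $\Theta_n=[A_n,\infty)\times[\sigma,\infty)$, and suppose that $\sigma\ge1$ or $\beta\ge\beta_c$. If $r>\rho(\beta;\sigma,\kappa)$, the total error of the restricted test of $H_0(\kappa)$ against $H_1(\beta,\Theta_n,\kappa)$ tends to 0.

With theorem 1, this shows that equal signals are least favourable in these cases.

For example, let $\kappa>0$, let all $n$ standard deviations be arbitrary in $[\kappa,1]$, and let the non-zero means satisfy only $|\mu_i|\ge A_n$. Taking $\sigma=\kappa$ shows that the minimax boundary is $\rho^*(\beta;\kappa)$ for $\beta\ge1/2+(2-\kappa^2)/(4K)$. For smaller $\beta>1/2$ it is strictly higher.

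The restricted test also attains the best sparsity exponent for signal classes whose boundary we cannot compute.

**Theorem 5.** Let $\kappa>0$, and let $\Theta_n$ be any non-empty subsets of $[0,\infty)\times[\sigma,\infty)$. Suppose that some tests of $H_0(\kappa)$ against $H_1(\beta,\Theta_n,\kappa)$ have total error with upper limit less than 1. Then, for every $0<\beta'<\beta$, the total error of the restricted test against $H_1(\beta',\Theta_n,\kappa)$ tends to 0.

## 5. Discussion

Two questions remain open. For unequal signals with $\sigma<1$ and $\beta<\beta_c$, theorem 1 gives a lower bound and theorem 5 gives an optimal test when $\kappa>0$, but we have no formula for the minimax boundary. We have also not studied the behaviour exactly on the curve (4).

The results are asymptotic, and the critical value $\log n$ was chosen to keep the proofs short. If the $s_i$ are modelled as an independent sample from an unknown $G$, then $\mathrm{PHC}_n\le\sqrt n\,d(\hat F_n,F_G)$. The right-hand side is distribution free under the null hypothesis, so a valid finite sample critical value can be simulated.

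## Appendix A: Proofs

Write $L=\log n$, $T=\sqrt{2L}$, $A=A_n$ and $b=\lambda_\sigma$. The symbols $c$ and $C$ denote positive constants, and $\mathrm{PL}$ denotes a factor of the form $CL^C$. The densities of $F_{\mu,s}$ and $F_\nu$ are $f_{\mu,s}$ and $f_\nu$, and $\|\nu\|$ is the total variation norm. For $\mu,t\ge0$ and $z=(t-\mu)_+/s$, Mills's ratio gives

$$c(1+z)^{-1}e^{-z^2/2}\le\bar F_{\mu,s}(t)\le e^{-z^2/2}. \tag{6}$$

We use the following standard facts (Whittaker and Watson, 1927; Nehari, 1952). Let $K'$ be the complementary complete elliptic integral, with $K'=\infty$ if $m=0$.

- The function $\operatorname{sn}$ is odd, is real on the real axis and satisfies $\operatorname{sn}(2K-u)=\operatorname{sn}u$.
- If $m>0$, it has period $2iK'$, and its poles are simple and lie on the lines $\operatorname{Re}u\in2K\mathbb Z$.
- It maps $\{|\operatorname{Re}u|<K,\ 0<\operatorname{Im}u<K'\}$ conformally onto the upper half-plane, preserving the sign of the real part.
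- The bottom side of this rectangle goes to $[-1,1]$ and the right side to $\Lambda=\{\lambda_s:s\in I_\kappa\}=[1,1/m]$. On the top side, $\operatorname{sn}(a+iK')=1/(m\operatorname{sn}a)$.

In particular, $a_0$ is the real part of the solutions of $\operatorname{sn}u=b$ with $|\operatorname{Re}u|\le K$. Hence

$$\xi(u)=\frac{2}{\sigma^4(b-\operatorname{sn}u)}-\frac1{\sigma^2} \tag{7}$$

is analytic for $-K<\operatorname{Re}u<a_0$.

**Lemma 1.** Let $\sigma<\sqrt2$ and $-K<a<a_0$.

(a) The maximum in (3) is attained at exactly one $v(a)\in[0,K']$, and $v(a)<K'$.

(b) Call $a$ *regular* if $\operatorname{Re}\xi''\{a+iv(a)\}>0$. All but finitely many $a$ are regular. If $a\le0$ or $\sigma\ge1$, then $v(a)=0$ and $a$ is regular.

(c) The function $k$ is convex and continuously differentiable, $k'(a)=\xi'\{a+iv(a)\}$, and $k'(a)\to\infty$ as $a\uparrow a_0$.

It follows that $k(0)=1/(2-\sigma^2)$ and $k'(0)=2/(2-\sigma^2)^2$.

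We call $\sqrt r<1-\sigma^2/2$ the *inner case* and its complement the *outer case*. Put

$$\beta^*(r)=\begin{cases}\frac12+\min_{0\le a<a_0}\{rk(a)-a/(2K)\} & \text{in the inner case,}\\ 1-(1-\sqrt r)^2/\sigma^2 & \text{in the outer case.}\end{cases}$$

By lemma 1 the minimum is attained at some $a^*$, and $rk'(a^*)\ge1/(2K)$, with equality if $a^*>0$. So in the inner case

$$rk(a^*)-rk'(a^*)\,a^*=\beta^*(r)-\tfrac12. \tag{8}$$

We may take $a^*=0$ exactly when $r\ge(2-\sigma^2)^2/(4K)$. As $K>1$, the two branches of $\beta^*$ meet at the value $1-\sigma^2/4$. Thus $\beta^*$ is continuous and strictly increasing, and (4) is its inverse. That is, $r<\rho$ implies $\beta>\beta^*(r)$, and $r>\rho$ implies $\beta<\beta^*(r)$.

Corollary 1 follows. The choice $a=0$ gives the linear part of (2), and it is optimal exactly when $r\ge(2-\sigma^2)^2/(4K)$, which corresponds to $\beta\ge\beta_c$. Part (c) is read from (4).

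Finally, with $c_0=4/\sqrt{2\pi}$,

$$f_{\mu,s}(x)=\frac{c_0}{2s}\,e^{-\mu^2/(2s^2)}\cosh(\mu x/s^2)\,e^{-(1+\lambda_s)x^2/4}.$$

Expanding the hyperbolic cosine gives, for $\operatorname{Re}\lambda<\lambda_s$,

$$V_{\mu,s}(\lambda):=\int_0^\infty xe^{(1+\lambda)x^2/4}f_{\mu,s}(x)\,dx=\frac{c_0\,e^{-\mu^2/(2s^2)}}{s(\lambda_s-\lambda)}\,M\Big\{\frac{\mu^2}{s^4(\lambda_s-\lambda)}\Big\}, \tag{9}$$

where

$$M(\zeta)=\sum_{j\ge0}\frac{j!\,(4\zeta)^j}{(2j)!}=1+2\zeta\int_0^1e^{\zeta(1-t^2)}\,dt.$$

Formula (9) continues $V_{\mu,s}$ to all $\lambda\ne\lambda_s$. The integral form of $M$ gives

$$|M(\zeta)|\le1+2|\zeta|e^{(\operatorname{Re}\zeta)_+},\qquad M(\zeta)=\sqrt{\pi\zeta}\,e^\zeta+O(|\zeta|/\operatorname{Re}\zeta)\quad\text{if }\operatorname{Re}\zeta>0. \tag{10}$$

### A.1. Proof of theorem 1

**Lemma 2.** Let $Q$, with density $g$, be a mixture of the laws $F_{\mu,s}$ with $(\mu,s)\in\Theta_n$. Let $2n^{-\beta}\le\varepsilon=o(1)$. Suppose that, for some fixed $\eta>0$ and some signed measures $\nu$ on $I_\kappa$,

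$$\|\nu\|\to0,\qquad n\varepsilon\bar Q(T)\to0,\qquad |\varepsilon g(x)-f_\nu(x)|\le n^{-1/2-\eta}e^{-x^2/4}\quad(0<x\le T).$$

Then the total error of any tests of $H_0(\kappa)$ against $H_1(\beta,\Theta_n,\kappa)$ has lower limit at least 1.

**Lemma 3.** Fix $a'\in(0,K)$. If $\lambda=\operatorname{sn}u_0$ with $a'\le\operatorname{Re}u_0\le K$, there is a complex measure $\vartheta_\lambda$ on $\Lambda$, depending measurably on $\lambda$, such that

$$\|\vartheta_\lambda\|\le CL\,n^{1/2-a'/(2K)},\qquad \sup_{y\ge0}\Big|e^{-\lambda y}-\int e^{-ty}\,\vartheta_\lambda(dt)\Big|\le Cn^{-a'/(2K)}.$$

Let $\beta>\beta^*(r)$. We apply lemma 2 with $Q=F_{A,\sigma}$ and $\varepsilon=2n^{-\beta}$.

In the outer case take $\nu=0$. The function $x^2/4-(x-A)^2/(2\sigma^2)$ is non-decreasing on $[0,T]$, so $\varepsilon g(x)e^{x^2/4}\le Cn^{\beta^*-\beta-1/2}$ there. Also $n\varepsilon\bar Q(T)\le2n^{\beta^*-\beta}$ by (6). So lemma 2 applies.

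In the inner case choose $0<a'<a<a_0$ with

$$2\eta:=\beta-\tfrac12-rk(a)+a'/(2K)>0.$$

Let $\gamma=\max_v\operatorname{Re}\{b-\operatorname{sn}(a+iv)\}^{-1}$, so that $\gamma>1/b$. The set $U=\{\lambda:\operatorname{Re}(b-\lambda)^{-1}>\gamma\}$ is the open disc with diameter $(b-1/\gamma,b)$. Its closure lies in the open right half-plane.

On that half-plane let $\alpha(\lambda)\in(0,K]$ be the real part of a solution of $\operatorname{sn}u=\lambda$. This function is continuous. It omits the value $a$ on $U$, and $\alpha(b)=a_0>a$. Hence $\alpha\ge a$ on the closure of $U$, and $\alpha\ge a'$ on a slightly larger concentric circle $\mathcal C$.

The circle $\mathcal C$ surrounds $b$ and avoids $U$. By (7), (9) and (10), $|V_{A,\sigma}|\le CLn^{rk(a)}$ on $\mathcal C$. Taking residues term by term in (9) gives

$$e^{x^2/4}g(x)=-\frac1{4\pi i}\oint_{\mathcal C}V_{A,\sigma}(\lambda)\,e^{-\lambda x^2/4}\,d\lambda.$$

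Insert lemma 3 with $y=x^2/4$, multiply by $\varepsilon e^{-x^2/4}$ and take real parts. Since $e^{-(1+\lambda_s)x^2/4}=(2s/c_0)f_{0,s}(x)$ and $s\le1$, we obtain a signed measure $\nu$ on $I_\kappa$ with

$$\|\nu\|\le CL^2n^{-2\eta},\qquad|\varepsilon g(x)-f_\nu(x)|\le CL\,n^{-1/2-2\eta}e^{-x^2/4}\quad\text{for all }x>0.$$

Integrating over $x>T$ gives $\varepsilon\bar Q(T)\le\|\nu\|/n+o(1/n)=o(1/n)$. Lemma 2 completes the proof. ∎

### A.2. Proof of theorem 2

**Lemma 4.** If $P$ is the average of the laws of the $|X_i|$, then $E\{n\,d^2(\hat F_n,P)\}\le32\lceil\log_2n\rceil+2$.

Call $(\mu,s)$, with $\mu\ge0$, *light* if $(T-\mu)/s^2\ge(1+1/L)T/2$, and *heavy* otherwise. Light pairs have $s<\sqrt2$, and $(0,s)$ is light if $s\le1$. For a mixture $P$ of the laws $F_{\mu,s}$, let $P_\circ$ be the measure that remains when the heavy components are deleted.

**Lemma 5.**

(a) If $(\mu,s)$ is heavy, then $\bar F_{\mu,s}(t)e^{t^2/4}\le CT\sqrt n\,\bar F_{\mu,s}(T)$ for $0\le t\le T$.

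(b) Let $P$ and $P'$ be mixtures with $\sqrt n\,d(P,P')\le3L$. Suppose that one of $\bar P$ and $\bar P'$ is at most $2e^{-t^2/2}$ on $[0,T]$. Then $\bar P(T)+\bar P'(T)\le\mathrm{PL}/n$. Moreover $|\int\psi\,d(P_\circ-P'_\circ)|\le\mathrm{PL}\,n^{-1/2}$ whenever

$$\psi(0)=0,\qquad|\psi'(x)|\le C(1+x^2)e^{x^2/4}. \tag{11}$$

**Lemma 6.** Fix $w\ge1/(2K)$. Let $R$ be a real polynomial of degree at most 2 whose coefficients are bounded in $n$. There is a real function $\psi$, determined by $n$, $\kappa$, $w$ and $R$, that satisfies (11) and has the following properties.

(a) For $s\in I_\kappa$, $|\int\psi\,dF_{0,s}|\le Cn^{-1/2}$. If $R\le0$ on $\mathbb R$, then $\int\psi\,dF_{0,s}\le0$ for all other $s<\sqrt2$.

(b) Suppose that $\sigma<\sqrt2$, $a$ is regular and $rk'(a)=w$. Then $R\le0$ can be chosen so that $\int\psi\,dF_{A,\sigma}\ge cL^{-1}n^{rk(a)-wa}$ for large $n$.

(c) If in addition $v(a)=0$, the choice $R=1$ gives $\int\psi\,dF_{A,\sigma}\ge c\,n^{rk(a)-wa}$ for large $n$. This holds uniformly over compact sets of such triples $(r,\sigma,a)$.

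Under $H_0$ the average law $P$ is itself some $F_G$. Lemma 4 and Markov's inequality therefore give the bound on the type I error.

Now let $\beta<\beta^*(r)$, and suppose that the type II error does not tend to 0 uniformly. By lemma 4 and the triangle inequality, along a subsequence there are laws

$$P=(1-\varepsilon)F_{G_1}+\varepsilon Q\quad\text{and}\quad F_G\quad\text{with}\quad\sqrt n\,d(P,F_G)\le3L. \tag{12}$$

Here $Q=F_{A,\sigma}$, $\varepsilon\ge n^{-\beta}$, and $G_1$ is a probability measure on $I_\kappa$. The function $(\sqrt x-\sqrt y)^2$ is jointly convex, so mixing both laws with $F_{G_1}$ preserves (12). We may therefore assume that $\varepsilon=n^{-\beta}$.

*Case 1: $\beta+(z-\sqrt r)_+^2/\sigma^2<z^2$ for some $z\in[0,1]$.* This includes the outer case, where $z=1$ qualifies. The inequality then holds on an open subinterval of $(\sqrt r,1)$. For $\sqrt y$ in this subinterval, (6) and (12) give

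$$L^{-1}\log\bar F_G(T\sqrt y)\to-\beta-(\sqrt y-\sqrt r)^2/\sigma^2.$$

The limit is strictly concave in $y$, because $r>0$. On the other hand,

$$\bar F_{0,s}(t)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{t^2}{2s^2\sin^2\theta}\Big)\,d\theta.$$

So $y\mapsto\bar F_G(T\sqrt y)$ is the Laplace transform of a positive measure, and its logarithm is convex. This is a contradiction.

*Case 2: there is no such $z$.* We are then in the inner case, and $\bar P(t)\le2e^{-t^2/2}$ on $[0,T]$ by (6). The pair $(A,\sigma)$ is light for large $n$, so $P_\circ=P$.

By lemma 1 and (8), there is a regular $a\ge a^*$ such that $w=rk'(a)\ge1/(2K)$ and $rk(a)-wa>\beta-1/2$. Take $\psi$ from lemma 6(b). By lemma 6(a), every light component of $F_G$ gives $\psi$ a mean of at most $Cn^{-1/2}$. Hence

$$\int\psi\,d\{P-(F_G)_\circ\}\ge cL^{-1}n^{-\beta+rk(a)-wa}-Cn^{-1/2}.$$

This exceeds $n^{-1/2}$ by a positive power of $n$, contradicting lemma 5(b). ∎

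### A.3. Proof of theorem 3

Fix $s\in(\kappa,1)$. Put $\varepsilon=2n^{-\beta}$ and $P=(1-\varepsilon)F_{0,s}+\varepsilon F_{A,1}$. The assumption says that $\beta>2\sqrt r-r$. So, by (6), $n\bar P(T)\to0$ and $\varepsilon\bar F_{A,1}=o(\bar F_{0,1})$ uniformly on $[0,T]$.

We also have $\bar F_{0,s}\le(1-c)\bar F_{0,1}$ on $[1,\infty)$ and $1-\bar F_{0,s}\ge(1+c)(1-\bar F_{0,1})$ on $[0,1]$. Hence $\bar P\le\bar F_{0,1}$ on $[0,T]$ for large $n$.

A sample from $P$ can therefore be coupled with a sample from $F_{0,1}$ that dominates it coordinatewise with probability tending to 1. The first sample contains at least $n^{1-\beta}$ signals with probability tending to 1. So the smallest power of a monotone test is at most its size plus $o(1)$.

For the second claim let $r<1/4$ and $\theta=(1-\operatorname{sn}a)/2$. Since $\operatorname{sn}$ is strictly concave on $[0,K]$, we have $a/K\le\operatorname{sn}a$. Thus, for $0\le a<K$,

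$$\tfrac12+rk(a)-a/(2K)\ge r/\theta-r+\theta\ge2\sqrt r-r.$$

The first inequality is strict if $a>0$ and the second if $a=0$. Hence $\beta^*(r)>2\sqrt r-r$, which is the claim. ∎

### A.4. Proof of theorem 4

The type I error is bounded as before. If the type II error does not tend to 0, then (12) holds along a subsequence, with $G$ on $I_\kappa$, $\varepsilon\ge n^{-\beta}$ and $Q=\int F_{\mu,s}\,d\Pi$ for a probability measure $\Pi$ on $\Theta_n$. Since $\bar F_G\le e^{-t^2/2}$, lemma 5(b) applies and gives $\varepsilon\bar Q(T)\le\mathrm{PL}/n$.

Every component of $Q$ satisfies $\bar F_{\mu,s}(t)\ge\bar\Phi\{(t-A)/\sigma\}$ for $t\ge A$. In the outer case, $t=T$ gives a contradiction.

In the inner case take $t=2A/(2-\sigma^2)\in(A,T)$. By lemma 5(a), heavy components have $\bar F_{\mu,s}(T)\ge n^{-1/2+rk(0)}/\mathrm{PL}$. Their $\Pi$-mass is thus at most $\mathrm{PL}\,n^{\beta-1/2-rk(0)}$. This tends to 0, because $\beta<\beta^*(r)\le1/2+rk(0)$.

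A light component has $\mu=\sqrt{2r'L}$, with $(r',s)$ in the compact set

$$\mathcal D=\{r'\ge r,\ s\ge\sigma,\ \sqrt{r'}\le1-s^2/2\}.$$

Put $w=rk'(a^*)$, and write $\xi_s$ and $a_0(s)$ for $\xi$ and $a_0$ with $\sigma$ replaced by $s$. By assumption, either $\sigma\ge1$ or $a^*=0$. So, by lemma 1(b), every $a\le a^*$ in $(-K,a_0(s))$ is regular for $\xi_s$ and has $v(a)=0$.

For such $a$, both $\xi_s(a)$ and

$$\xi_s'(a)=\frac{2\operatorname{sn}'a}{\{2-s^2(1+\operatorname{sn}a)\}^2}$$

are positive and increase with $s$. The derivative tends to 0 as $a\downarrow-K$. If $a^*<a_0(s)$, then $r'\xi_s'(a^*)\ge w$. Otherwise $\xi_s'(a)\to\infty$ as $a\uparrow a_0(s)$.

Hence $r'\xi_s'(a')=w$ has a unique solution $a'\le a^*$. It is continuous on $\mathcal D$ by the implicit function theorem. By convexity and (8),

$$r'\xi_s(a')-wa'\ge rk(a')-wa'\ge rk(a^*)-wa^*=\beta^*(r)-\tfrac12.$$

Lemma 6, parts (a) and (c), now gives

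$$\int\psi\,d(P_\circ-F_G)\ge c\,n^{\beta^*(r)-\beta-1/2}-Cn^{-1/2},$$

contradicting lemma 5(b). ∎

### A.5. Proof of theorem 5

If the conclusion fails, then (12) holds along a subsequence, with $G$ on $I_\kappa$, $\varepsilon\ge n^{-\beta'}$ and $Q$ a mixture over $\Theta_n$ with density $g$. As before, $\varepsilon\bar Q(T)\le\mathrm{PL}/n$.

The function $\Delta=\bar P-\bar F_G$ extends to a smooth odd function on $\mathbb R$. By (12),

$$|\Delta(t)|\le\mathrm{PL}\,n^{-1/2}\max(e^{-t^2/4},n^{-1/2}).$$

So for $0\le t\le T$ its supremum $D$ over $[t-1,t+1]$ is at most $n^{-1/2+o(1)}e^{-t^2/4}$.

All standard deviations are at least $\min(\kappa,\sigma)$, so $|\Delta^{(j)}|\le C_j$ for each $j$. The Landau–Kolmogorov inequality on this interval gives $|\Delta'(t)|\le C_j'(D+D^{1-1/j})$.

Fix $0<\eta<(\beta-\beta')/2$ and $j>1/\eta$. Since $n^{-1/2}e^{-t^2/4}\ge1/n$, we obtain $|\Delta'(t)|\le n^{-1/2+\eta}e^{-t^2/4}$ on $[0,T]$ for large $n$.

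Now $-\Delta'=\varepsilon g-f_\nu$, where $\nu=G-(1-\varepsilon)G_1$. Lemma 2 applies to $n^{-2\eta}\varepsilon$ and $n^{-2\eta}\nu$ along the subsequence. This contradicts the hypothesis. ∎

## Appendix B

### B.1. Proof of lemma 1

Put $p=\operatorname{sn}a$, $\lambda=\operatorname{sn}(a+iv)=x+iy$ and $q=|\lambda|^2$. By (7) we must maximize $\operatorname{Re}(b-\lambda)^{-1}$. Regularity means that the maximum in $v$ is non-degenerate.

Write $\operatorname{sn}(iv)=it$. Then $t$ increases from 0 to $\infty$, with positive derivative, for $0\le v<K'$. The addition formula gives

$$q=\frac{p^2+t^2}{1+m^2p^2t^2},\qquad x=\frac{p\sqrt{(1+t^2)(1+m^2t^2)}}{1+m^2p^2t^2}.$$

If $a\le0$, then $x\le p$, and so

$$\operatorname{Re}\frac1{b-\lambda}\le\frac1{b-p}\cdot\frac{(b-x)^2}{(b-x)^2+y^2}.$$

Here $y>0$ for $0<v<K'$, and $y\sim v\operatorname{sn}'a$ as $v\to0$. At $v=K'$, $\lambda$ is infinite or less than $p$. Hence $v=0$ is the unique maximizer and is non-degenerate.

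Let $0<a<a_0$. The value at $v=0$ is $1/(b-p)$, and the limit as $v\to K'$ is at most 0. So the maximum $\gamma$ exceeds $1/b$ and is attained in $[0,K')$. Eliminating $t$ gives

$$x(q)=\frac{p\sqrt{\{1-p^2+(1-m^2p^2)q\}\{1-m^2p^2+m^2(1-p^2)q\}}}{1-m^2p^4}.$$

The two affine factors are not proportional, so $x''(q)<0$. Therefore

$$B(q):=|b-\lambda|^2\Big\{\operatorname{Re}\frac1{b-\lambda}-\gamma\Big\}=(2\gamma b-1)\,x(q)-\gamma q+b-\gamma b^2$$

satisfies $B\le0$ and $B''<0$. It thus has exactly one zero, which proves part (a).

An interior maximum is non-degenerate, because $B''<0$ and $dq/dv>0$. Near $v=0$, $q-p^2$ is of exact order $v^2$. A maximum at $v=0$ has $\gamma=1/(b-p)$, and it is degenerate only if $B'(p^2)=0$. This means that

$$x'(p^2)=\frac{p(1+m^2-2m^2p^2)}{2(1-m^2p^4)}=\frac1{b+p},$$

which has finitely many solutions $p$.

If $\sigma\ge1$, then $b\le1$ and $x'(p^2)\le p/(1+p^2)<1/(b+p)$. So the function $B$ formed with $1/(b-p)$ in place of $\gamma$ is concave and has $B(p^2)=0$ and $B'(p^2)<0$. Hence $v=0$ is a non-degenerate global maximum. This proves part (b).

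Convexity of $k$ is the three-lines theorem for $e^\xi$. The maximizers satisfy $|b-\lambda|\le b+1$, so $v(a)$ is bounded, and by uniqueness it is continuous. Hence $k'(a)=\operatorname{Re}\xi'\{a+iv(a)\}$. The imaginary part of $\xi'$ vanishes at a maximum in $v$.

Suppose that $k'$ stays bounded as $a\uparrow a_0$. Then $\gamma$ has a finite limit $\gamma_0$, which bounds $\operatorname{Re}(b-\lambda)^{-1}$ on the line $\operatorname{Re}u=a_0$ wherever $\lambda\ne b$. There are three cases.

- If $b\le1$, this is impossible, because $\gamma\ge1/(b-p)\to\infty$.
- If $1<b\le1/m$, the line maps onto $\Lambda$, where $1/(b-\lambda)$ is unbounded above.
- If $b>1/m$, the maximizers have a limit point on the line. It is not a pole of $\xi$, since $\xi'$ is bounded along them. The function $B$ formed with $a_0$ and $\gamma_0$ is strictly concave and non-positive. It vanishes at this limit point and also at the end point $q=b^2$, where $\lambda=b$. This is impossible.

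This proves part (c). ∎

### B.2. Proof of lemma 2

We may assume that $\eta<1/2$. Integrating the assumptions gives $e_n:=\varepsilon-\nu(I_\kappa)=O(n^{-1/2-\eta})$. Let $\nu'=\nu+e_n\delta_1$, with Jordan decomposition $\nu'_+-\nu'_-$. For large $n$, define probability measures on $I_\kappa$ by

$$G_0=\nu'_++(1-\|\nu'_+\|)\delta_1,\qquad(1-\varepsilon)G_1=\nu'_-+(1-\|\nu'_+\|)\delta_1.$$

The densities $(1-\varepsilon)f_{G_1}+\varepsilon g$ and $f_{G_0}$ differ by $\varepsilon g-f_{\nu'}$, and $f_{G_0}\ge f_{0,1}/2$. Their squared Hellinger distance is thus at most

$$2\int_0^T\frac{(\varepsilon g-f_{\nu'})^2}{f_{0,1}}+\int_T^\infty|\varepsilon g-f_{\nu'}|=O(Tn^{-1-2\eta})+o(1/n)=o(1/n).$$

Draw the pairs $(|\mu_i|,s_i)$ independently from the corresponding mixing distributions, and give the means independent symmetric signs. Under both priors the $X_i$ are independent, identically distributed and symmetric. So the total variation distance between the two joint laws tends to 0.

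The first prior is supported on $H_0(\kappa)$. The second gives $H_1(\beta,\Theta_n,\kappa)$ probability tending to 1, since $\varepsilon\ge2n^{-\beta}$. ∎

### B.3. Proof of lemma 3

On the strip $0<\operatorname{Re}u<2K$, $\operatorname{sn}$ is analytic with positive real part. So $J(u)=\exp\{-y\operatorname{sn}u+(u-u_0)^2\}$ satisfies

$$|J(u)|\le\exp\{4K^2-(\operatorname{Im}u-\operatorname{Im}u_0)^2\}$$

for all $y\ge0$. By Cauchy's theorem,

$$\hat J(\omega)=\int_{\mathbb R}J(t+iv)\,e^{-\omega(t+iv)}\,dv$$

does not depend on $t\in(0,2K)$. Hence $|\hat J(\omega)|\le C\min(1,e^{-2K\omega})$. Fourier inversion gives

$$e^{-\lambda y}=J(u_0)=\frac1{2\pi}\int_{\mathbb R}\hat J(\omega)\,e^{\omega u_0}\,d\omega.$$

Let $W=L/(2K)$. The range $|\omega|>W$ contributes at most $Ce^{-Wa'}$. For $|\omega|\le W$ use $t=K$. That part equals $\int e^{-y\operatorname{sn}(K+iv)}\chi(v)\,dv$, where

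$$\chi(v)=\frac1{2\pi}\,e^{(K+iv-u_0)^2}\int_{-W}^We^{\omega(u_0-K-iv)}\,d\omega.$$

This function does not depend on $y$, and $\int|\chi|\le CWe^{W(K-a')}$. Take $\vartheta_\lambda$ to be the image of $\chi(v)\,dv$ under $v\mapsto\operatorname{sn}(K+iv)\in\Lambda$. ∎

### B.4. Proof of lemma 4

Choose $t_j$ with $\bar P(t_j)=2^{-j}$ for $0\le j\le j_0=\lceil\log_2n\rceil$. Let $e_1,\dots,e_n$ be independent random signs. Symmetrization, followed by Doob's inequality conditionally on the data, gives

$$E\sup_{t\ge t_j}\Big[\sum_i\mathbf 1\{|X_i|>t\}-n\bar P(t)\Big]^2\le4E\sup_{t\ge t_j}\Big[\sum_ie_i\mathbf 1\{|X_i|>t\}\Big]^2\le16n2^{-j}.$$

Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, each interval $[t_j,t_{j+1}]$ contributes at most 32 to $E\{n\,d^2(\hat F_n,P)\}$. Since $(\sqrt x-\sqrt y)^2\le x+y$, the range $t\ge t_{j_0}$ contributes at most 2. ∎

### B.5. Proof of lemma 5

For a heavy pair and $t\le T$,

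$$(t-\mu)_+/s^2\le(t/T)(T-\mu)_+/s^2\le(1+1/L)t/2.$$

So $(1+1/L)t^2/4-(t-\mu)_+^2/(2s^2)$ is non-decreasing on $[0,T]$, and $(T-\mu)_+/s\le T$. Part (a) follows from (6), because $T^2/L=2$.

For part (b), the assumptions give $\bar P(T)+\bar P'(T)\le\mathrm{PL}/n$ and $|\bar P-\bar P'|\le\mathrm{PL}\,n^{-1/2}e^{-t^2/4}$ on $[0,T]$. By part (a), the heavy components contribute at most $\mathrm{PL}\,n^{-1/2}e^{-t^2/4}$ on this interval.

For a light pair and $t\ge T$, the hazard rates of $N(\pm\mu,s^2)$ are at least $(t-\mu)/s^2\ge(1+1/L)t/2$. Hence

$$\bar F_{\mu,s}(t)\le\bar F_{\mu,s}(T)\exp\{-(1+1/L)(t^2-T^2)/4\}.$$

Together these bounds give, for all $t\ge0$,

$$|\bar P_\circ(t)-\bar P'_\circ(t)|\le\mathrm{PL}\,n^{-1/2}\exp\{-(1+1/L)t^2/4\}.$$

Finally, $\int\psi\,d(P_\circ-P'_\circ)=\int_0^\infty\psi'(\bar P_\circ-\bar P'_\circ)\,dt$ and $\int_0^\infty(1+t^2)e^{-t^2/(4L)}\,dt\le\mathrm{PL}$. ∎

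### B.6. Proof of lemma 6

If $m=0$, let $\omega=wL$. Otherwise let $\omega$ be the smallest multiple of $2\pi/K'$ that is at least $wL$. For $\lambda=\operatorname{sn}u$ with $-K<\operatorname{Re}u\le K$, put

$$\Psi(\lambda)=2e^{-\omega K}\cosh\{\omega(K-u)\}\,\frac{R(\lambda)}{(1+\lambda)^6}.$$

The hyperbolic cosine is positive on the bottom and top sides of the rectangle, and it lies in $[-1,1]$ on the right side. By reflection, $\Psi$ is analytic on $\mathbb C\setminus(-\Lambda)$, and $\Psi(\bar\lambda)=\overline{\Psi(\lambda)}$. Also $|\Psi(\lambda)|\le C|1+\lambda|^{-4}$ for $\operatorname{Re}\lambda\ge0$. Define

$$\psi(x)=\frac x{2\pi}\int_{\mathbb R}\Psi(i\tau)\,e^{(1+i\tau)x^2/4}\,d\tau.$$

This function is real and satisfies (11). For $s<\sqrt2$, Fubini's theorem gives

$$\int\psi\,dF_{\mu,s}=\frac1{2\pi}\int_{\mathbb R}\Psi(i\tau)\,V_{\mu,s}(i\tau)\,d\tau. \tag{13}$$

If $\mu=0$, closing the contour to the right gives the value $c_0\Psi(\lambda_s)/s$. For $s\in I_\kappa$ its modulus is at most $Ce^{-\omega K}\le Cn^{-1/2}$. For other $s<\sqrt2$ it has the sign of $R(\lambda_s)$. This proves part (a).

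For the signal, substitute $i\tau=\operatorname{sn}(iv)$ in (13) and move the line of integration:

$$\int\psi\,dF_{A,\sigma}=\frac1{2\pi}\int_{-K'}^{K'}\Psi(\operatorname{sn}u)\,V_{A,\sigma}(\operatorname{sn}u)\operatorname{sn}'u\;dv,\qquad u=a+iv. \tag{14}$$

The move is allowed because the integrand is analytic for $-K<\operatorname{Re}u<a_0$, with removable singularities at the poles of $\operatorname{sn}$. It is periodic in $v$ if $m>0$, and it decays exponentially if $m=0$.

Let $u_*=a+iv(a)$ and $\lambda_*=\operatorname{sn}u_*$, and note that $\operatorname{Re}(b-\lambda_*)^{-1}>0$. By (10) and lemma 1(a), the part of (14) outside small fixed neighbourhoods of $\pm v(a)$ is $O(n^{rk(a)-wa-c})$. Inside them, (7), (9) and (10) show that the integrand is uniformly

$$\{1+o(1)\}\sqrt L\,h(u)\,R(\operatorname{sn}u)\,e^{rL\xi(u)-\omega u},\qquad h(u)=\frac{c\operatorname{sn}'u}{(1+\operatorname{sn}u)^6(b-\operatorname{sn}u)^{3/2}}.$$

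Here $h(u_*)\ne0$, and $h(u_*)>0$ if $u_*$ is real.

Put $v=v(a)+t/\sqrt L$. By lemma 1(c), $rL\xi'(u_*)-\omega=O(1)$. So the exponential factor, divided by its value at $u_*$, tends to $\exp\{-r\xi''(u_*)t^2/2\}$. By regularity, this ratio is dominated by $e^{-ct^2}$. Put

$$Z_n=\frac{h(u_*)\,e^{rL\xi(u_*)-\omega u_*}}{\sqrt{2\pi r\xi''(u_*)}},\qquad\text{so that}\quad|Z_n|\asymp n^{rk(a)-wa}.$$

Dominated convergence now gives three evaluations.

(i) If $v(a)=0$ and $R=1$, then $Z_n>0$ and (14) equals $Z_n\{1+o(1)\}$. All the estimates are uniform on compact sets of parameters. This proves part (c).

(ii) If $v(a)=0$, take $R(\lambda)=-(\lambda-\lambda_*)^2$. Then $LR(\operatorname{sn}u)\to(t\operatorname{sn}'a)^2$ and $L|R(\operatorname{sn}u)|\le Ct^2$. So (14) equals

$$\{1+o(1)\}\,\frac{Z_n(\operatorname{sn}'a)^2}{rL\,\xi''(a)}.$$

(iii) If $v(a)>0$, the two neighbourhoods give conjugate contributions, and (14) equals $2\operatorname{Re}\{R(\lambda_*)Z_n\}+o(|Z_n|)$. As $\lambda_*$ is not real, there is a real affine function $\ell$ with bounded coefficients such that $\ell(\lambda_*)^2=-\bar Z_n/|Z_n|$. With $R=-\ell^2$, (14) equals $\{2+o(1)\}|Z_n|$.

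Evaluations (ii) and (iii) prove part (b). ∎
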